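\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3.3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\suc}{Success}
\DeclareMathOperator{\cod}{Code}
\DeclareMathOperator{\cov}{Cover}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\mge}{\succcurlyeq}
\newcommand{\mle}{\preccurlyeq}
\newcommand{\cB}{\mathcal{B}}
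\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\wW}{\widetilde{W}}
\newcommand{\glow}{\underline{\gamma}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{An exact computability threshold for activated entanglement-assisted simulation and coding of classical channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well any algorithm can approximate the one-shot success probability of simulating, or coding over, a classical channel when entanglement is free. We find a sharp threshold for the activated success probability, where a noiseless channel may be adjoined and is charged at its capacity. There is a constant $\gamma$ such that the linear programming meta-converse is a $\gamma$-approximation, while any better constant would decide the halting problem. We prove $64/(9\pi^2)\le\gamma\le 4/5$ but do not determine $\gamma$. Without activation, the meta-converse is a $64/(9\pi^2)$-approximation and no algorithm beats $\gamma$. The main tool is an invariance principle for quantum state discrimination that is uniform in the dimension and in the number of hypotheses. The same construction shows that beating $1-\e^{-1}$ for simulation with shared randomness is NP-hard, which answers a question of Oufkir, Fawzi and Berta.
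\end{abstract}

\section{Introduction}

\subsection{Motivation}

A classical channel can be used to transmit one of $M$ messages, and it can be simulated by sending one of $M$ messages. For both tasks the one-shot success probability is bounded by a linear program (LP), the meta-converse. Its value is the success probability with non-signaling (NS) assistance~\cite{PPV,Matthews,CLMW,CRBT}. Barman and Fawzi~\cite{BF} showed that unassisted codes reach a fraction $1-\e^{-1}$ of this value. They also deduced from Feige's theorem~\cite{Feige} that no efficient algorithm has a better ratio unless $\mathrm{P}=\mathrm{NP}$.

Oufkir, Fawzi and Berta~\cite{OFB} obtained the same fraction for simulating classical channels with shared randomness (SR), and for simulating classical-quantum (CQ) channels with entanglement assistance (EA). They asked whether this fraction remains optimal with entanglement, and whether it is computationally hard to beat. Later comparisons of EA and NS strategies settle several asymptotic questions for quantum channels~\cite{OB,BC,LLL}. They do not say whether the meta-converse is the right relaxation to use.

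With entanglement, the question of hardness becomes one of computability. The dimension of the shared state is unbounded, and general optimization problems of this kind are undecidable~\cite{MIP}. In Shannon theory, undecidability is known for a restricted zero-error problem over CQ channels~\cite{BMZ} and for the quantum capacity~\cite{Qcap}. On the other hand, the LP gives a constant ratio, and semidefinite hierarchies improve on it for particular channels~\cite{BFS}. There is thus a threshold between the ratios that some algorithm achieves and those that none does. We show that, for the activated value of classical channels, this threshold is exactly the ratio of the LP.

\subsection{Overview of results}

All channels have finite alphabets and all shared states have finite dimension. Besides the usual EA success probability, we consider its \emph{activated} version
\begin{equation}\label{eq:act}
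\suc^{\act}(W,M)=\sup_{N\ge1}\ \suc^{\EA}(W\otimes\id_N,MN),
\end{equation}
where $\id_N$ is the noiseless classical channel on $N$ letters. Activation by a noiseless channel was studied for NS codes in~\cite{DW,WFT}. We define a function $\gamma(\lambda)$ of a rational parameter $\lambda>0$, write $\gamma=\gamma(1)$, and prove the following.

\begin{itemize}
\item For every classical or CQ channel $W$ and every $M$,
\[
\suc^{\NS}(W,M)\ \ge\ \suc^{\act}(W,M)\ \ge\ \gamma\,\suc^{\NS}(W,M).
\]
With $\lambda M$ messages, the lower bound holds with the factor $\gamma(\lambda)$ (Corollary~\ref{cor:round}).

\item Our main result is the matching converse (Theorem~\ref{thm:main}). For every $\eps>0$, it is undecidable whether a classical channel has
\[
\suc^{\EA}(W,M)=1\qquad\text{or}\qquad \suc^{\act}(W,\lambda M)\le\gamma(\lambda)+\eps .
\]
So, for the activated value, no algorithm has a better worst-case ratio than the LP, whatever its running time. As in the work of Raghavendra and Steurer~\cite{Rag,RS}, hardness is matched to the gap of a relaxation without computing that gap. Here no conjecture is needed.

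\item The threshold satisfies $0.7205\approx 64/(9\pi^2)\le\gamma\le 4/5$ (Section~\ref{sec:bounds}). The lower bound needs no activation, so the constant $1-\e^{-1}$ of~\cite{OFB} is not optimal with entanglement. For the non-activated value, the best computable ratio lies between $64/(9\pi^2)$ and $\gamma$. We do not determine it.

\item The same statements hold for coding over classical channels, with the factor $\gamma(\lambda)/\lambda$ (Corollary~\ref{cor:coding}). For small $\lambda$ they are tight to first order even without activation. EA codes of size $\lambda M$ reach a fraction $1-\lambda/4-O(\lambda^2)$ of the meta-converse at size $M$, and no computable upper bound allows a coefficient smaller than $1/4$.

\item For simulating classical channels with shared randomness, any ratio above $1-\e^{-1}$ is NP-hard to achieve (Theorem~\ref{thm:np}).
\end{itemize}

We apply Feige's reduction~\cite{Feige} to the entangled $3$-coloring problem of Culf and Mastel~\cite{CM}. Feige's analysis counts the points covered by a deterministic solution, and an entangled strategy cannot be made deterministic. We replace the count by an invariance principle (Proposition~\ref{prop:inv}). It turns any strategy for a negative instance into a rounding scheme of almost the same value.

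\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and use $\mle$ for the semidefinite order. On $d\times d$ matrices, $\tr=\Tr/d$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For Hermitian $A$, the positive part is $A_+$, and $\mathbf 1\{A\le t\}$ is a spectral projection. A sub-POVM is a family of positive matrices whose sum is at most $\dI$.

For a finite family $\sigma=(\sigma_m)_m$ of positive matrices, the optimal discrimination value is~\cite{YKL}
\begin{equation}\label{eq:Phi}
\Phi(\sigma)=\max_{\text{POVM }(E_m)}\sum_m\Tr[E_m\sigma_m]=\min\{\Tr Y:\ Y\mge\sigma_m\ \ \forall m\}.
\end{equation}
Optimal solutions satisfy $Y=\sum_m\sigma_mE_m$. The function $\Phi$ is monotone, homogeneous and subadditive, and $\Phi(\sigma)\le\sum_m\Tr\sigma_m$.

A \emph{$c$-approximation} of a quantity $q$ is an algorithm that, given a classical channel with rational entries and an integer $M$, returns a rational $f$ with $cf\le q\le f$.

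\section{Simulation of classical and classical-quantum channels}

\subsection{Entanglement and non-signaling assistance}

A CQ channel $W$ assigns a state $W(x)$ to each $x\in\cX$. It is classical if these states are diagonal, with entries $W(y|x)$. In an EA strategy of size $M$, Alice measures her part of a shared state with a POVM $(E_{m|x})_{m\in[M]}$ and sends the outcome $m$. Bob then applies a channel depending on $m$. If $W$ is classical, we may assume that he measures a POVM $(D_{y|m})_y$.

A strategy that produces the channel $\wW$ has success probability $1-\max_x\frac12\|\wW(x)-W(x)\|_1$. The supremum over EA strategies is $\suc^{\EA}(W,M)$, and $\suc^{\SR}(W,M)$ is defined in the same way with shared randomness. The meta-converse is~\cite{FWTB,OFB}
\begin{equation}\label{eq:ns}
\begin{aligned}
\suc^{\NS}(W,M)=\max_{\wW,\,V}\ \ &1-\max_x\tfrac12\|\wW(x)-W(x)\|_1\\
\text{s.t.}\ \ &\wW\text{ is a channel},\qquad \wW(x)\mle V\ \ \forall x,\qquad \Tr V=M .
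\end{aligned}
\end{equation}
For classical $W$, all matrices can be taken diagonal and this is an LP.

In the activated value~\eqref{eq:act}, Alice has an extra input $c\in[N]$, which we call the tag. The number of messages is multiplied by $N$, and Bob's output is compared with $W(x)\otimes\proj{c}$. The meta-converse still applies, as we check in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:sandwich}
For every CQ channel, $\suc^{\EA}(W,M)\le\suc^{\act}(W,M)\le\suc^{\NS}(W,M)$.
\end{lemma}

This leads to our main question.
\begin{center}
\emph{Does any computable bound approximate these success probabilities\\ better than the meta-converse?}
\end{center}

\subsection{Covering games}

A \emph{covering game} $P$ is a probability distribution on subsets $x$ of a finite set $\cY$. Alice receives $x$ and sends one of $M$ messages. The players win if Bob outputs an element of $x$. Given Bob's POVMs, put $B_m(x)=\sum_{y\in x}D_{y|m}$. We may take the shared state to be pure, with marginal $\rho$. Optimizing over Alice's measurements, the entangled value is
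\begin{equation}\label{eq:cover}
\cov(P,M)=\sup_{\rho,\,D}\ \E_{x\sim P}\,\Phi\Big(\big(\rho^{1/2}B_m(x)\rho^{1/2}\big)_{m\in[M]}\Big).
\end{equation}
We write $P\times\id_N$ for the game with sets $x\times\{c\}$, where the tag $c\in[N]$ is uniform.

Let $\cB_{k,n}$ be the game in which each element of $[n]$ lies in $x$ independently with probability $1/k$. For rational $\lambda>0$, define
\begin{equation}\label{eq:gamma}
\gamma_k(\lambda)=\sup_{n,\,N:\ \lambda kN\in\mathbb N}\cov(\cB_{k,n}\times\id_N,\ \lambda kN),\qquad \gamma(\lambda)=\inf_{k\ge1}\gamma_k(\lambda).
\end{equation}

\begin{lemma}\label{lem:mono}
For all integers $j,k\ge1$, we have $\gamma_{jk}(\lambda)\le\gamma_k(\lambda)$.
\end{lemma}

\begin{proof}
To play $\cB_{k,n}\times\id_{jN}$, the players share a uniformly random map $\chi:[n]\to[j]$. On input $x$ and tag $(c',c)\in[j]\times[N]$, Alice forms $x\cap\chi^{-1}(c')$, which has law $\cB_{jk,n}$. They run a strategy for $\cB_{jk,n}\times\id_N$ on this set and the tag $c$. Bob turns its output $(i,\hat c)$ into $(i,\chi(i),\hat c)$.
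\end{proof}

\subsection{Rounding}

Every strategy for the independent game gives a rounding scheme for all CQ channels.

\begin{proposition}\label{prop:round}
Let $(\wW^{\NS},V)$ be feasible for~\eqref{eq:ns} with size $M$. Suppose that some strategy wins $\cB_{M,n}\times\id_N$ with probability $q$ using $M'N$ messages. Then there is an EA strategy of size $M'N$ such that
\[
\wW^{\EA}(x,c)\mge q\,\wW^{\NS}(x)\otimes\proj{c}\qquad\forall x,c .
\]
\end{proposition}

This is the rejection sampling scheme of~\cite{OFB} with one change. There, Alice sends the position of an accepted sample. Here, she steers Bob towards one by playing the covering game.

\begin{proof}[Proof of Proposition~\ref{prop:round}]
\textbf{Shared entanglement.} The players share $n$ copies of a purification of $V/M$, the state of the covering strategy, and a uniform cyclic shift of $[N]$.

\textbf{Encoding.} We have $\wW^{\NS}(x)/M\mle V/M$. Hence Alice has a test on each copy that accepts with probability $1/M$ and then leaves Bob's half in the state $\wW^{\NS}(x)$. The set of accepted positions has law $\cB_{M,n}$. She runs the covering strategy on this set and the shifted tag.

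\textbf{Decoding.} Bob obtains a position and a tag. He outputs his half of that copy and undoes the shift. With probability $q$ the position is accepted and the tag is correct. His output is then $\wW^{\NS}(x)\otimes\proj c$.
\end{proof}

\begin{corollary}\label{cor:round}
For every classical or CQ channel $W$ and all integers $M,M'\ge1$,
\begin{align*}
\suc^{\act}(W,M')&\ge\gamma(M'/M)\,\suc^{\NS}(W,M),\\
\suc^{\EA}(W,M')&\ge\sup_n\cov(\cB_{M,n},M')\cdot\suc^{\NS}(W,M).
\end{align*}
\end{corollary}

\begin{proof}
If $\tau'\mge q\tau$ are states, then $1-\frac12\|\tau'-\xi\|_1\ge q\,(1-\frac12\|\tau-\xi\|_1)$ for every state $\xi$, by convexity of the norm. Apply this to Proposition~\ref{prop:round} and use $\gamma_M(\lambda)\ge\gamma(\lambda)$. For the second bound, take $N=1$.
\end{proof}

\section{An invariance principle for state discrimination}\label{sec:inv}

Let $R$ be a finite set of labels. We compare two random subsets of $R\times[k]$. The set $J_{\mathrm{fun}}$ is the graph of a uniformly random function $R\to[k]$. The set $J_{\mathrm{ind}}$ contains each point independently with probability $1/k$.

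Let $\sigma_{bjm}$ be positive $d\times d$ matrices, where $b\in R$, $j\in[k]$, and $m$ ranges over a finite set. Put
\[
\sigma[J]=\Big(\sum_{(b,j)\in J}\sigma_{bjm}\Big)_m,\qquad w=\frac1k\sum_{b,j,m}\Tr\sigma_{bjm}.
\]
Each $j$ determines a sub-POVM $(A_{bj})_b$ on the labels, and $\mathcal A$ measures how often two of them agree:
\begin{equation}\label{eq:A}
\Pi_j=\mathbf 1\Big\{\sum_{b,m}\sigma_{bjm}\le k^2\Big\},\quad A_{bj}=\frac1{k^2}\sum_m\Pi_j\sigma_{bjm}\Pi_j,\quad \mathcal A=\sum_{j\ne j'}\sum_b\Tr[A_{bj}A_{bj'}].
\end{equation}

\begin{proposition}\label{prop:inv}
For every $\eps>0$ there is $k_0$ such that the following holds for all $k\ge k_0$. If $\sum_{b,j}\sigma_{bjm}\mle\dI$ for every $m$, then
\[
\E\,\Phi(\sigma[J_{\mathrm{fun}}])\le\E\,\Phi(\sigma[J_{\mathrm{ind}}])+\eps(d+w)+k^3\mathcal A .
\]
\end{proposition}

We use Lindeberg's replacement method, as in the scalar invariance principle of~\cite{MOO}. That method applies to functions of low degree, whereas $\Phi$ is the value of a semidefinite program with arbitrarily many constraints. The next two lemmas close this gap. The first says that guessing $m$ is almost as easy as guessing a random hash of $m$ of constant length.

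\begin{lemma}\label{lem:hash}
For every $\eta>0$ there is an integer $L$ with the following property. Let $(\sigma_m)$ be any finite family of positive matrices. Let the $h(m)\in[L]$ be independent and uniform, and put $S_\ell=\sum_{h(m)=\ell}\sigma_m$. Then
\[
\E_h\,\Phi(S_1,\dots,S_L)\le\Phi(\sigma)+\eta\sum_m\Tr\sigma_m .
\]
\end{lemma}

\begin{proof}
We prove the bound with $6\eta$ in place of $\eta$, for $\eta\le1$. Let $Y$ be optimal in~\eqref{eq:Phi}, and put $\Theta=\sum_m\sigma_m$ and $Z=Y+\eta\Theta$. On the support of $Z$, the matrices $X_m=Z^{-1/2}\sigma_mZ^{-1/2}$ satisfy $X_m\mle\dI$ and $\sum_mX_m\mle\dI/\eta$. Choose an integer $r=r(\eta)$ such that $t\le1+\eta+\eta t^r$ for all $t\ge0$. Then
\[
Y'=(1+\eta)Z+\eta\sum_{\ell}Z^{1/2}\Big(\sum_{h(m)=\ell}X_m\Big)^rZ^{1/2}
\]
dominates every $S_\ell$.

Let $Q(q)=\E(\sum_m\xi_mX_m)^r$, where the $\xi_m$ are independent Bernoulli variables of mean $q$. This is a matrix polynomial in $q$ of degree at most $r$, and $\|Q(q)\|\le\eta^{-r}$ on $[0,1]$. By Lagrange interpolation, the norms of its coefficients sum to at most some $C=C(\eta)$. Its constant term is zero, and its linear coefficient is $\sum_mX_m^r\mle\sum_mX_m$. Hence $L\,Q(1/L)\mle\sum_mX_m+(C/L)\dI$. For $L\ge C$ we get
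\[
\E\Tr Y'\le(1+2\eta)\Tr Z+\eta\Tr\Theta\le\Phi(\sigma)+6\eta\Tr\Theta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
For all $L$ and $\eta>0$ there is a self-adjoint noncommutative polynomial $p$ such that
\[
|\Phi(K_1,\dots,K_L)-\Tr p(K_1,\dots,K_L)|\le\eta d
\]
for all $d$ and all $d\times d$ matrices $0\mle K_\ell\mle\dI$.
\end{lemma}

The proof runs a bounded number of gradient steps and is given in Appendix~\ref{app:proofs}. The last ingredient bounds the interaction between two independent perturbations.

\begin{lemma}\label{lem:second}
Let $p$ be a noncommutative polynomial. For a tuple $S=(S_\ell)_{\ell\in[L]}$ of positive matrices, put $\Psi(S)=\Tr p\big((\dI+S_1)^{-1},\dots,(\dI+S_L)^{-1}\big)$. Let $X,X'$ be independent random tuples of positive matrices with $\E X_\ell\mle F$ and $\E X'_\ell\mle F$ for all $\ell$. Then, for every fixed $S$,
\[
\E\,\big|\Psi(S+X+X')-\Psi(S+X)-\Psi(S+X')+\Psi(S)\big|\le C_p\sqrt{\Tr[F]\Tr[F^2]},
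\]
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
We may assume that $p$ is a monomial. Put $\beta=\sqrt{\Tr[F]\Tr[F^2]}$. Suppress the index $\ell$ and set
\[
G=(\dI+S)^{-1},\qquad a=G^{1/2}XG^{1/2},\qquad\theta=a(\dI+a)^{-1},\qquad\Gamma=G^{1/2}\theta G^{1/2}.
\]
Define $a',\theta',\Gamma'$ in the same way from $X'$. Then $(\dI+S+X)^{-1}=G-\Gamma$ and $0\mle\Gamma\mle GXG$. Define $\Xi$ by $(\dI+S+X+X')^{-1}=G-\Gamma-\Gamma'+\Xi$. The matrices $G,\Gamma,\Gamma'$ are positive contractions. The matrix $\Xi$ is a difference of two positive contractions, so it also has norm at most $1$. Expand the four products. The terms that do not cancel contain a factor $\Xi$, or else contain both a factor $\Gamma$ and a factor $\Gamma'$.

For terms of the first kind, let $H=(\dI+a+a')^{-1}$. Comparing $H$ with the inverse of $(\dI+a)(\dI+a')$ gives
\[
G^{-1/2}\,\Xi\,G^{-1/2}=\theta'\theta+Ha\theta'(\dI-\theta).
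\]
Since $HaH\mle H\mle\dI$, we have $\|Ha^{1/2}\|\le1$. Therefore
\[
\|\Xi\|_1\le2\|a^{1/2}\theta'\|_1\le2\|a^{1/2}\theta'^{1/2}\|_2\|\theta'^{1/2}\|_2\le2\sqrt{\Tr[aa']\Tr[a']}.
\]
Independence and Cauchy--Schwarz give $\E\|\Xi\|_1\le2\beta$.

Any other term contains $\Gamma_\ell K\Gamma'_{\ell'}$ or $\Gamma'_{\ell'}K\Gamma_\ell$, where $K$ is a product of unperturbed resolvents. In particular $K$ is a deterministic contraction. The two orders are symmetric, and
\[
\E\|\Gamma_\ell K\Gamma'_{\ell'}\|_1\le\E\sqrt{\Tr[\Gamma_\ell K\Gamma'_{\ell'}K^\dagger]\Tr[\Gamma'_{\ell'}]}\le\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
We first compare $J_{\mathrm{fun}}$ with a Poisson model. In $J_{\mathrm{fun}}$, each label $b$ draws one uniform $j\in[k]$. In the multiset $J_{\mathrm{Poi}}$, it makes a Poisson number of independent draws, with mean $1$. In both models the multiplicity $n_{bj}$ of $(b,j)$ has mean $1/k$. In the second model the $n_{bj}$ are independent Poisson variables. So $\Pr[n_{bj}\ge1]\le1/k$ and $\E(n_{bj}-1)_+\le1/k^2$, which gives
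\begin{equation}\label{eq:poi}
\E\,\Phi(\sigma[J_{\mathrm{Poi}}])\le\E\,\Phi(\sigma[J_{\mathrm{ind}}])+w/k .
\end{equation}

\textbf{Reduction to a polynomial.} Let $\eta=\min(\eps,1)/4$ and take $L$ from Lemma~\ref{lem:hash}. For a family $\tau=(\tau_m)$ and a random hash $h$, put
\[
S_\ell=\sum_{h(m)=\ell}\tau_m,\qquad G_\ell=(\dI+\eta S_\ell)^{-1},\qquad f(t)=\frac{(1+\eta)t}{1+\eta t}.
\]
The matrix $f(S_\ell)$ is a fixed multiple of $\dI-G_\ell$. By Lemma~\ref{lem:poly}, there is a polynomial $p$, depending only on $\eta$, such that $\Tr p(G_1,\dots,G_L)$ is within $\eta d$ of $\Phi((f(S_\ell))_\ell)$. Let $\Omega(\tau)=\E_h\Tr p(G_1,\dots,G_L)$.

The function $f$ is operator monotone, and $f(t)\ge t$ on $[0,1]$. So $\tau_m\mle\dI$ implies $\tau_m\mle f(S_{h(m)})$. In the other direction, $f(t)\le(1+\eta)t$ and Lemma~\ref{lem:hash} applies. Hence
\begin{equation}\label{eq:twosided}
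\begin{aligned}
\E\,\Phi(\sigma[J_{\mathrm{fun}}])&\le\E\,\Omega(\sigma[J_{\mathrm{fun}}])+\eta d,\\
\E\,\Omega(\sigma[J_{\mathrm{Poi}}])&\le\E\,\Phi(\sigma[J_{\mathrm{Poi}}])+3\eta w+\eta d .
\end{aligned}
\end{equation}
It remains to compare the two means of $\Omega$. From now on, implied constants depend only on $\eta$.

\textbf{Truncation.} Let $\Pi_{bj}=\mathbf 1\{k^2A_{bj}\le\sqrt k\}$. Replace $\sigma_{bjm}$ by $\sigma'_{bjm}=\Pi_{bj}\Pi_j\sigma_{bjm}\Pi_j\Pi_{bj}$. In either model, this changes each $S_\ell$ by a matrix of rank at most
\[
2\sum_j\rank(\dI-\Pi_j)+2\sum_{b,j}n_{bj}\rank(\dI-\Pi_{bj}).
\]
By Markov's inequality for eigenvalues, this bound has mean at most $2w/k+2w/\sqrt k$. A change of rank $r$ in $S_\ell$ changes $G_\ell$ by at most $r$ in trace norm. So both means of $\Omega$ change by $O(w/\sqrt k)$.

The matrix $\sum_m\sigma'_{bjm}$ is at most $\sqrt k\,\dI$ and at most $k^2A_{bj}$. Thus $F_b=\frac1k\sum_{j,m}\sigma'_{bjm}$ satisfies
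\begin{equation}\label{eq:F}
\sum_b\Tr F_b\le w,\qquad\sum_b\Tr F_b^2\le\frac{w}{\sqrt k}+k^2\mathcal A .
\end{equation}

\textbf{Replacement.} We switch from one model to the other, one label at a time. Fix $b$, and condition on $h$ and on the draws of all other labels. Let $g(n)$ be the mean of $\Tr p(G_1,\dots,G_L)$ when $b$ makes $n$ draws. One draw adds to each $\eta S_\ell$ a positive matrix of mean at most $F_b$. By Lemma~\ref{lem:second}, all second differences of $g$ are bounded in absolute value by $\kappa_b=C_p\sqrt{\Tr[F_b]\Tr[F_b^2]}$. So $g(n)+\kappa_b\,n(n-1)/2$ is convex in $n$. Jensen's inequality gives $g(1)\le\E g(n)+\kappa_b/2$ for a Poisson variable $n$ of mean $1$. By~\eqref{eq:F}, the total error is at most
\[
\sum_b\kappa_b\le C_p\sum_b\big(k^{-1/4}\Tr F_b+k^{1/4}\Tr F_b^2\big)=O\big(k^{-1/4}w+k^{9/4}\mathcal A\big).
\]
Together with~\eqref{eq:poi} and~\eqref{eq:twosided}, this proves the claim for large $k$.
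\end{proof}

\section{Tightness among all algorithms}

\subsection{Projection games}

A \emph{projection game} $\cG$ consists of a rational distribution $\mu$ on pairs of questions $(u,v)$ and of maps $\pi_{uv}:\Sigma\to R$. Bob receives $u$ and answers $a\in\Sigma$. Alice receives $v$ and answers $b\in R$. They cannot communicate, and they win if $\pi_{uv}(a)=b$. The classical and entangled values are $\omega(\cG)$ and $\omega^*(\cG)$. We only consider games in which all fibers of every $\pi_{uv}$ have size $|\Sigma|/|R|$.

To specify a channel, we must write down the output distribution of a good strategy without knowing that strategy. Call $\cG$ \emph{uniformly solvable} if it can be won with probability arbitrarily close to $1$ by strategies in which Bob's answer is uniform on $\Sigma$ for every $u$.

\begin{lemma}\label{lem:games}
For every $\delta>0$, there are alphabets $\Sigma,R$ and two maps to projection games over them.
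\begin{enumerate}
\item[(a)] A computable map from Turing machines. If the machine halts, $\cG$ is uniformly solvable with entanglement. Otherwise $\omega^*(\cG)\le\delta$.
\item[(b)] A polynomial-time map from Boolean formulas. If the formula is satisfiable, $\cG$ is uniformly solvable with shared randomness. Otherwise $\omega(\cG)\le\delta$. Here $\mu$ is uniform on the edges of a biregular graph of constant degree.
\end{enumerate}
\end{lemma}

We derive this from known results in Appendix~\ref{app:proofs}. Uniformity comes from permuting the colors of a $3$-coloring, a device that was combined with Feige's reduction in~\cite{FHKS}.

\subsection{The channel}\label{sec:channel}

Fix a projection game $\cG$ and an integer $k\ge2$. A \emph{star} is a tuple $s=(v,u_1,\dots,u_k)$. Let $\cS$ be a finite list of stars, with repetitions, such that in a uniform element $v\sim\mu$ and the $u_j$ are conditionally independent with law $\mu(\cdot|v)$.

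Call the elements of $\cT=\cS\times[k]$ \emph{slots}. The \emph{type} of the slot $(s,j)$ is the question $u_j$ of $s$. Put
\[
M=|\cT|=k|\cS|,\qquad\cY=\cT\times\Sigma .
\]
Choose independently and uniformly a star $s\in\cS$, a type-preserving permutation $g$ of $\cT$, and a function $z:R\to[k]$. Let $P$ be the law of the set
\begin{equation}\label{eq:x}
x=\big\{(g(s,j),a):\ j\in[k],\ a\in\Sigma,\ z(\pi_{u_jv}(a))=j\big\}\subseteq\cY .
\end{equation}
Each such set has exactly $|\Sigma|$ elements, and each $y\in\cY$ lies in $x$ with probability $1/M$. Our channel takes these sets as inputs:
\[
W(y|x)=\frac{1}{|\Sigma|}\,\mathbf 1\{y\in x\}.
\]
It is the universal channel of~\cite{CLMW,OFB} restricted to some of its inputs. Taking $V=\dI/|\Sigma|$ in~\eqref{eq:ns} shows that $\suc^{\NS}(W,M)=1$. The success probability of a simulation is at most the probability that its output lies in $x$. Hence, for all $N$ and $M'$,
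\begin{equation}\label{eq:simcov}
\suc^{\EA}(W\otimes\id_N,M'N)\le\cov(P\times\id_N,M'N).
\end{equation}

\begin{lemma}\label{lem:complete}
If $\cG$ is uniformly solvable with entanglement, then $\suc^{\EA}(W,M)=1$. If it is so with shared randomness, then $\suc^{\SR}(W,M)=1$.
\end{lemma}

\begin{proof}
Alice picks a triple $(s,g,z)$ that gives her input. She answers the question $v$, obtains $b$, and sends the slot $t=g(s,z(b))$. Bob takes the type of $t$ as his question, obtains $a$, and outputs $(t,a)$. The output $(g(s,j),a)$ has probability $\sum_{b:z(b)=j}\Pr[a,b\,|\,u_j,v]$. As the winning probability tends to $1$, this tends to $\mathbf 1\{z(\pi_{u_jv}(a))=j\}/|\Sigma|$.
\end{proof}

\begin{lemma}\label{lem:agree}
Let $(A^t_a)_{a\in\Sigma}$ be a sub-POVM on $\mathbb C^d$ for each slot $t$. For $j\ne j'$,
\[
\E_{s,g}\sum_{a,a':\ \pi_{u_jv}(a)=\pi_{u_{j'}v}(a')}\tr\big[A^{g(s,j)}_aA^{g(s,j')}_{a'}\big]\le2\,\omega^*(\cG).
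\]
If $d=1$, the bound holds with $\omega(\cG)$ in place of $\omega^*(\cG)$.
\end{lemma}

\begin{proof}
Given $s$, the two slots form a uniform pair of distinct slots of types $u_j$ and $u_{j'}$. This law is at most twice the law of independent uniform slots of those types. For independent slots, the expression is at most the winning probability of the following strategy on a maximally entangled state. Bob measures $A^t$ for a random slot $t$ of type $u$. Alice draws $u'\sim\mu(\cdot|v)$ and a random slot $t'$ of type $u'$. She measures the transpose of $A^{t'}$ and applies $\pi_{u'v}$ to the outcome.
\end{proof}

\subsection{Entanglement assistance}

\begin{theorem}\label{thm:main}
Fix a rational $\lambda>0$ and $\eps>0$. There is a computable map from Turing machines to pairs $(W,M)$, where $W$ is a classical channel with rational entries, $\lambda M$ is an integer and $\suc^{\NS}(W,M)=1$, such that
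\begin{itemize}
\item if the machine halts, then $\suc^{\EA}(W,M)=1$;
\item if it does not halt, then $\suc^{\act}(W,\lambda M)\le\gamma(\lambda)+\eps$.
\end{itemize}
\end{theorem}

The error in Proposition~\ref{prop:inv} is proportional to the dimension. We therefore first make the Schmidt coefficients of the shared state comparable to each other. The following lemma, proved in Appendix~\ref{app:proofs}, is a variant of the reduction to maximally entangled states in~\cite{Vidick}.

\begin{lemma}\label{lem:flat}
Let $P$ be a covering game in which each point lies in $x$ with probability $1/M$, and let $\Delta>0$. If a strategy with $\lambda M$ messages has value $q$, then another one has value at least $q-(1+\lambda)/\Delta$ and a marginal $\rho$ on $\mathbb C^d$ with $d\,\|\rho\|\le\e^{\Delta}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Delta=4(1+\lambda)/\eps$ and $\eps'=\eps/(4\e^\Delta+4\lambda)$. By Lemma~\ref{lem:mono}, there is $k\ge\max(2,k_0(\eps'))$ with $\lambda k\in\mathbb N$ and $\gamma_k(\lambda)\le\gamma(\lambda)+\eps/4$. Put $\delta=\eps/(8k^5\e^\Delta)$. These constants do not depend on the machine. Take $\cG$ from Lemma~\ref{lem:games}(a) and $(W,M)$ from Section~\ref{sec:channel}. Lemma~\ref{lem:complete} settles the halting case.

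Suppose now that $\omega^*(\cG)\le\delta$. By~\eqref{eq:simcov}, it suffices to show that
\begin{equation}\label{eq:sound}
\cov(P\times\id_N,\lambda MN)\le\gamma(\lambda)+\eps\qquad\text{for all }N.
\end{equation}
By Lemma~\ref{lem:flat}, at a loss of $\eps/4$ we may consider a strategy $(\rho,D)$ with $d\|\rho\|\le\e^\Delta$. For a tag $c$, a star $s$ and a permutation $g$, put
\[
\sigma_{bjm}=\frac1{\|\rho\|}\sum_{a:\ \pi_{u_jv}(a)=b}\rho^{1/2}D_{(g(s,j),a,c)|m}\,\rho^{1/2}.
\]
The slots $g(s,j)$ are distinct, so $\sum_{b,j}\sigma_{bjm}\mle\dI$. By~\eqref{eq:cover} and~\eqref{eq:x}, the value of the strategy is $\|\rho\|\,\E\,\Phi(\sigma[J_{\mathrm{fun}}])$, where the mean also runs over $c,s,g$. We apply Proposition~\ref{prop:inv} with $\eps'$ and bound its three terms.

\textbf{The independent model.} Fix $g$. On outcome $(t,a,c)$, let Bob compute $(s,j)=g^{-1}(t)$ and output the point $(\pi_{u_jv}(a),j)\in R\times[k]$ with the tag $(c,s)$. This defines a strategy for $\cB_{k,k|R|}\times\id_{N|\cS|}$ with $\lambda MN=\lambda k\cdot N|\cS|$ messages. Its value is $\|\rho\|\,\E\,\Phi(\sigma[J_{\mathrm{ind}}])$, averaged over $c$ and $s$. By~\eqref{eq:gamma}, this is at most $\gamma_k(\lambda)\le\gamma(\lambda)+\eps/4$.

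\textbf{The additive error.} As $c$, $s$ and $j$ vary, every outcome of each of Bob's POVMs occurs exactly once. Hence $\|\rho\|\,\E w=\lambda$, and $\|\rho\|\,\eps'(d+\E w)\le\eps/4$.

\textbf{The agreement term.} The projection $\Pi_j$ in~\eqref{eq:A} depends only on $c$ and the slot $t=g(s,j)$. Denote it by $\Pi^{t}$, and put
\[
A^t_a=\frac1{k^2\|\rho\|}\sum_m\Pi^t\rho^{1/2}D_{(t,a,c)|m}\,\rho^{1/2}\Pi^t .
\]
For fixed $c$, these are sub-POVMs indexed by slots, and $A_{bj}$ is the sum of $A^{t}_a$ over $a\in\pi_{u_jv}^{-1}(b)$. Lemma~\ref{lem:agree} gives $\E\mathcal A\le2k^2\delta d$. So $\|\rho\|\,k^3\,\E\mathcal A\le2k^5\delta\e^\Delta=\eps/4$.

Adding these bounds proves~\eqref{eq:sound}.
\end{proof}

\begin{corollary}\label{cor:threshold}
For classical channels, the LP~\eqref{eq:ns} is a $\gamma$-approximation of $\suc^{\act}(W,M)$. For $c>\gamma$, there is no $c$-approximation of $\suc^{\act}(W,M)$ or of $\suc^{\EA}(W,M)$.
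\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:sandwich} and Corollary~\ref{cor:round}. For the second, apply Theorem~\ref{thm:main} with $\lambda=1$ and $\gamma+\eps<c$. A $c$-approximation would return $f\ge1$ exactly when the machine halts.
\end{proof}

\subsection{Shared-randomness assistance}

On the same channels, Feige's counting argument shows that the ratio of~\cite{OFB} is optimal among efficient algorithms, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:np}
Fix a rational $\lambda>0$ and $\eps>0$. Given a classical channel $W$ and an integer $M$ with $\lambda M\in\mathbb N$, it is NP-hard to distinguish $\suc^{\SR}(W,M)=1$ from $\suc^{\SR}(W,\lambda M)\le1-\e^{-\lambda}+\eps$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:games}(b) and Section~\ref{sec:channel}, with constants $k$ and $\delta$ such that $\lambda k\in\mathbb N$. We can let $\cS$ list each possible star once. The channel has at most $|\cS|M^kk^{|R|}$ inputs, so the reduction runs in polynomial time. Lemma~\ref{lem:complete} settles the satisfiable case.

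Let $\omega(\cG)\le\delta$. It suffices to bound the probability that $x\sim P$ meets a fixed set of at most $\lambda M$ outputs. Let $\mathcal L_t\subseteq\Sigma$ be the answers that this set pairs with the slot $t$. The variable $n=\sum_j|\mathcal L_{g(s,j)}|$ has mean at most $\lambda k$.

If the sets $\pi_{u_jv}(\mathcal L_{g(s,j)})$ are pairwise disjoint, then the probability over $z$ is at most $1-(1-1/k)^n$. The event $n>k^2$ has probability at most $\lambda/k$. Now apply Lemma~\ref{lem:agree} to the uniform distributions on the nonempty sets $\mathcal L_t$. It shows that, with probability at most $2k^6\delta$, we have $n\le k^2$ and disjointness fails. By concavity, the total probability is at most
\[
1-(1-1/k)^{\lambda k}+\lambda/k+2k^6\delta .
\]
Choose $k$ large and then $\delta$ small.
\end{proof}

\section{Bounds on the threshold}\label{sec:bounds}

\subsection{Rounding with random bases}

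Define
\[
\glow(\lambda)=\frac1\lambda\left(\frac2\pi\int_0^{\min(1,\lambda)}\sqrt{\frac{(1-u)(\lambda-u)}{u}}\,du\right)^2,\qquad\text{so that}\quad\glow(1)=\frac{64}{9\pi^2}.
\]

\begin{proposition}\label{prop:lower}
For all $M,M'\ge1$, we have $\sup_n\cov(\cB_{M,n},M')\ge\glow(M'/M)$. Consequently $\gamma(\lambda)\ge\glow(\lambda)$, and every classical or CQ channel satisfies
\[
\suc^{\EA}(W,M')\ge\glow(M'/M)\,\suc^{\NS}(W,M).
\]
\end{proposition}

The estimate is the one used by Montanaro~\cite{Montanaro} to distinguish random pure states, where the constant $64/(9\pi^2)$ already appears.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\lambda=M'/M$. The players share a maximally entangled state of rank $n$. On message $m$, Bob measures in the $m$-th of $M'$ independent Haar-random bases. Then each $B_m=B_m(x)$ is a projection. Let $S=\sum_mB_m$, and let Alice use the sub-POVM $S^{-1/2}B_mS^{-1/2}$. By Cauchy--Schwarz, the mean value is at least
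\[
\E\sum_m\tr\big[(B_mS^{-1/2}B_m)^2\big]\ge\frac{(\E\tr\sqrt S)^2}{\E\tr S}=\frac{(\E\tr\sqrt S)^2}{\lambda}.
\]
As $n\to\infty$, we have $|x|/n\to1/M$. So $\E\tr\sqrt S\to\int\sqrt s\,d\nu(s)$, with $\nu$ as in Lemma~\ref{lem:free} for $p=1/M$.

Let $u(t)=\int\frac{s}{s+t}\,d\nu(s)=1-tg$. The equations of that lemma give $u=M'(1-\theta g)=\lambda/(1+\theta)$. Eliminating $\theta$ and $g$, we find
\[
t=\frac{(1-u)(\lambda-u)}{u\,(1-u/M')}\ge\frac{(1-u)(\lambda-u)}{u}.
\]
The right side decreases on $(0,\min(1,\lambda))$. For $u_0$ in this interval, $u(r^2)\ge u_0$ therefore holds whenever $r^2\le(1-u_0)(\lambda-u_0)/u_0$. Since $\int\sqrt s\,d\nu=\frac2\pi\int_0^\infty u(r^2)\,dr$, integrating over $u_0$ proves the first claim.

The other two claims follow from Lemma~\ref{lem:mono} and Corollary~\ref{cor:round}.
\end{proof}

\subsection{An upper bound for all strategies}

\begin{proposition}\label{prop:upper}
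For every rational $\lambda>0$, we have $\gamma(\lambda)\le\varphi(\lambda):=\dfrac{4\lambda}{4+\lambda}$. In particular $\gamma\le4/5$.
\end{proposition}

The proof is a maximum principle. At a worst violation of the bound, we estimate the gain from adding one point to Alice's set by updating an optimal dual solution. This gain turns out to be smaller than the slope of $\varphi$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $\eps>0$ and let $k$ be large in terms of $\eps$. Consider any finite collection of sub-POVMs $(D_{i|m})_{i\in[n]}$. For $p\in[0,1/k]$, let $x$ contain each $i\in[n]$ independently with probability $p$. For a state $\rho$, put
\[
\Lambda=p\sum_{i,m}D_{i|m},\qquad\Phi_\rho(x)=\max\Big\{\sum_m\Tr[\rho_mB_m(x)]:\ \rho_m\mge0,\ \sum_m\rho_m=\rho\Big\}.
\]
Then $\Phi_\rho(x)$ is the discrimination value in~\eqref{eq:cover}. We claim that
\begin{equation}\label{eq:claim}
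\E\,\Phi_\rho(x)\le\varphi(\Tr[\rho\Lambda])+\eps .
\end{equation}
Given a strategy in~\eqref{eq:gamma}, we can apply~\eqref{eq:claim} with $p=1/k$ to each tag separately. The average of $\Tr[\rho\Lambda]$ over the tags is $\lambda$, and $\varphi$ is concave. So~\eqref{eq:claim} gives $\gamma_k(\lambda)\le\varphi(\lambda)+\eps$, and the proposition follows.

Suppose that~\eqref{eq:claim} fails. Choose $(p,\rho)$ to maximize $\E\Phi_\rho(x)-\varphi(\Tr[\rho\Lambda])$, and put
\[
q=\E\,\Phi_\rho(x),\qquad\ell=\Tr[\rho\Lambda],\qquad\beta=\varphi'(\ell),\qquad\alpha=q-\beta\ell,\qquad H=\alpha\dI+\beta\Lambda .
\]
We have $\varphi(\ell)+\eps<q\le\min(1,\ell)$. Hence $p>0$, $\eps<\ell<4/3$, $9/16<\beta<1$ and $\eps<\alpha<1$.

\textbf{Optimality in $\rho$.} The function $\rho'\mapsto\E\Phi_{\rho'}(x)$ is concave. So the first-order condition shows that $\rho$ maximizes $\E\Phi_{\rho'}(x)-\beta\Tr[\rho'\Lambda]$ over all states $\rho'$, with value $\alpha$. This is a strictly feasible semidefinite program. Its dual gives matrices $Y=Y(x)$ with
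\[
Y(x)\mge B_m(x)\quad\forall x,m,\qquad\E Y\mle H .
\]
Let $(\rho_m)$ be optimal for $x$. Since $\Tr[\rho H]=q$, complementary slackness gives $\Tr[\rho Y]=\Phi_\rho(x)$, $Y\rho_m=B_m\rho_m$ and $(\E Y)\rho=H\rho$. In particular,
\begin{equation}\label{eq:Ysq}
\E\Tr[\rho Y^2]=\E\sum_m\Tr[\rho_mB_m^2]\le q .
\end{equation}

\textbf{Optimality in $p$.} Decreasing $p$ does not increase the objective, so $p\,\partial_p\E\Phi_\rho(x)\ge\beta\ell$. Differentiating the product measure, this reads
\begin{equation}\label{eq:russo}
(1-p)\beta\ell\le p\sum_i\E\big[\Phi_\rho(x\cup\{i\})-\Phi_\rho(x)\big].
\end{equation}

\textbf{Updating the dual solution.} Let $\kappa\in[0,1]$, $K=\kappa H^{-1/2}$ and $Y_m=Y-B_m\mge0$. For $D=D_{i|m}$, define
\[
Z_{im}=(\dI-Y_mK)D(\dI-KY_m)+DKY_mKD\mge0 .
\]
Expanding the products gives
\[
Y_m+Z_{im}-D=(\dI-DK)Y_m(\dI-KD)+Y_mKDKY_m\mge0 .
\]
Hence $Y+\sum_mZ_{im}$ dominates every $B_m(x\cup\{i\})$. The right side of~\eqref{eq:russo} is therefore at most $p\sum_{i,m}\E\Tr[\rho Z_{im}]$.

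Since $K(\E Y_m)K\mle\kappa^2\dI$, the second summands of the $Z_{im}$ contribute at most $\kappa^2\ell$. The first summands contribute
\begin{equation}\label{eq:first}
p\sum_{i,m}\E\big\|D_{i|m}^{1/2}(\dI-KY+KB_m)\rho^{1/2}\big\|_2^2 .
\end{equation}
If we keep only the part $KB_m$, this sum is at most $p\|K\|^2\sum_m\E\Tr[\rho B_m]\le p\ell/\alpha$. If we keep only the part $\dI-KY$, it equals
\[
\ell-2\kappa\Tr[\rho\Lambda H^{1/2}]+\kappa^2\,\E\Tr[\rho Y\Lambda H^{-1}Y].
\]
The function $t\mapsto t\sqrt{\alpha+\beta t}$ is convex, so $\Tr[\rho\Lambda H^{1/2}]\ge\ell\sqrt q$. Next, $\Lambda H^{-1}=(\dI-\alpha H^{-1})/\beta$, and Jensen's inequality gives $\E\Tr[\rho YH^{-1}Y]\ge\Tr[\rho H]=q$. With~\eqref{eq:Ysq}, we get $\E\Tr[\rho Y\Lambda H^{-1}Y]\le q(1-\alpha)/\beta$. The triangle inequality in~\eqref{eq:first} now yields
\[
\beta\ell\le\ell-2\kappa\ell\sqrt q+\kappa^2\Big(\ell+\frac{q(1-\alpha)}\beta\Big)+O_\eps(k^{-1/2}).
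\]
The minimizing $\kappa$ lies in $[0,1]$, and it gives
\begin{equation}\label{eq:slope}
1-\beta\ge\Big(\frac1q+\frac{1-\alpha}{\beta\ell}\Big)^{-1}-O_\eps(k^{-1/2}).
\end{equation}

\textbf{Comparison with $\varphi$.} Write $\ell=4t$, so that $\varphi(\ell)=4t/(1+t)$ and $\beta=(1+t)^{-2}$. From $1\ge q>\varphi(\ell)+\eps$ we get $1/q\le(1+t)/(4t)-\eps$ and $\alpha\ge4t^2/(1+t)^2$. Therefore
\[
\frac1q+\frac{1-\alpha}{\beta\ell}\le\frac{2+3t-3t^2}{4t}-\eps\le\frac{(1+t)^2}{t(2+t)}-\eps=\frac1{1-\beta}-\eps .
\]
So~\eqref{eq:slope} implies $\eps(1-\beta)^2=O_\eps(k^{-1/2})$. Since $\ell>\eps$, the left side is bounded below in terms of $\eps$. This is a contradiction for large $k$.
\end{proof}

\section{Coding over classical channels}

Let $T$ be a classical channel from $\cY$ to $\cX$. In an EA code for $M$ equally likely messages, the sender obtains the channel input by measuring $(D_{y|m})_y$. The receiver decodes by measuring $(E_{m|x})_m$. Used in the opposite order, the same measurements simulate a channel $\wW$ from $\cX$ to $\cY$. This correspondence is used for one example in~\cite[Appendix~B]{OFB}. The code succeeds with probability
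\begin{equation}\label{eq:code}
\frac1M\sum_{x,y}T(x|y)\,\wW(y|x).
\end{equation}
Let $\cod^{\EA}(T,M)$ be the supremum over EA codes, and define $\cod^{\act}(T,M)$ as in~\eqref{eq:act}. The meta-converse $\cod^{\NS}(T,M)$ is the maximum of~\eqref{eq:code} over the classical feasible solutions of~\eqref{eq:ns}; see~\cite{Matthews,BF}.

\begin{corollary}\label{cor:coding}
Let $\lambda>0$ be rational. For every classical channel $T$ and every $M$ with $\lambda M\in\mathbb N$, we have $\cod^{\act}(T,M)\le\cod^{\NS}(T,M)$ and
\[
\cod^{\act}(T,\lambda M)\ge\frac{\gamma(\lambda)}\lambda\cod^{\NS}(T,M),\qquad\cod^{\EA}(T,\lambda M)\ge\frac{\glow(\lambda)}\lambda\cod^{\NS}(T,M).
\]
For every $\eps>0$, it is undecidable whether $\cod^{\EA}(T,M)=1$ or $\cod^{\act}(T,\lambda M)\le\gamma(\lambda)/\lambda+\eps$.
\end{corollary}

\begin{proof}
For the upper bound, take a feasible solution of size $MN$ and average its diagonal blocks over the tag. Complete the result to a channel as in the proof of Lemma~\ref{lem:sandwich}. This does not decrease the objective. The lower bounds follow by inserting Propositions~\ref{prop:round} and~\ref{prop:lower} into~\eqref{eq:code}.

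For undecidability, take the covering game $P$ from the proof of Theorem~\ref{thm:main}, with $\lambda\eps$ in place of $\eps$. Put $T(x|y)=M\,P(x)\,\mathbf 1\{y\in x\}$. This is a channel because each $y$ lies in $x$ with probability $1/M$. By~\eqref{eq:code},
\[
\cod^{\EA}(T\otimes\id_N,M'N)=\frac M{M'}\cov(P\times\id_N,M'N).
\]
Now use Lemma~\ref{lem:complete} and~\eqref{eq:sound}.
\end{proof}

So Corollary~\ref{cor:threshold} also holds for coding, with the same constant $\gamma$. For $\lambda\le1$, substitute $u=\lambda t$ in the definition of $\glow$ and use $\sqrt{1-a}\ge1-a/2-a^2/2$ on $[0,1]$. Together with Proposition~\ref{prop:upper}, this gives
\[
1-\frac\lambda4-\frac{\lambda^2}8\le\frac{\glow(\lambda)}{\lambda}\le\frac{\gamma(\lambda)}\lambda\le1-\frac\lambda4+\frac{\lambda^2}{16}.
\]
As $\lambda\to0$, the loss $\lambda/4$ is therefore optimal among all computable upper bounds on $\cod^{\EA}(T,M)$, with or without activation. The corresponding loss for unassisted codes in~\cite{BF} is $\lambda/2$.

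\section{Conclusion}

For the activated entanglement-assisted success probability of a classical channel, every constant approximation ratio is either achieved by a linear program or achieved by no algorithm. This holds for both simulation and coding. With shared randomness, the simulation meta-converse has the best ratio of any polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$.

We have not determined the value of $\gamma$, and we have not shown that the threshold is the same without activation. Activation enters because a strategy for our channel can treat the star as a tag. A proof that $\gamma=64/(9\pi^2)$ would settle both points, since Proposition~\ref{prop:lower} attains that ratio without activation.

\appendix

\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
The first inequality is the case $N=1$. For the second, an EA strategy of size $MN$ gives a feasible solution $(\wW,V)$ of~\eqref{eq:ns} for $W\otimes\id_N$. Choose a tag $c$ with $\Tr\langle c|V|c\rangle\le M$, and a matrix $V'\mge\langle c|V|c\rangle$ of trace $M$. The block $\wW_c(x)=\langle c|\wW(x,c)|c\rangle$ is at most $V'$ and has trace at most $1$. So the segment from $\wW_c(x)$ to $V'$ contains a state $W'(x)$. The pair $(W',V')$ is feasible with size $M$, and
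\[
\Tr\big(W(x)-W'(x)\big)_+\le\Tr\big(W(x)-\wW_c(x)\big)_+\le\Tr\big(W(x)\otimes\proj c-\wW(x,c)\big)_+ .
\]
The outer terms are the two trace distances.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
For $\theta>0$, let $f(t)=\frac12(t+\sqrt{t^2+\theta^2})$. This function is convex, with $0\le f'\le1$ and $t_+\le f(t)\le t_++\theta$. On Hermitian matrices, consider the convex function
\[
\phi(Y)=\Tr Y+\sum_\ell\Tr f(K_\ell-Y).
\]
The matrix $Y+\sum_\ell(K_\ell-Y)_+$ dominates every $K_\ell$, so $\phi(Y)\ge\Phi(K)$. An optimal solution $Y^*$ of~\eqref{eq:Phi} has $\|Y^*\|\le L$ and $\phi(Y^*)\le\Phi(K)+L\theta d$. The gradient $\nabla\phi(Y)=\dI-\sum_\ell f'(K_\ell-Y)$ has operator norm at most $L$.

Put $Y_0=0$ and $Y_{i+1}=Y_i-n^{-1/2}\nabla\phi(Y_i)$. Convexity gives
\[
\|Y_{i+1}-Y^*\|_2^2\le\|Y_i-Y^*\|_2^2-2n^{-1/2}\big(\phi(Y_i)-\phi(Y^*)\big)+L^2d/n .
\]
Summing over $i<n$, we obtain
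\[
\Phi(K)\le\frac1n\sum_{i<n}\phi(Y_i)\le\Phi(K)+\big(L\theta+L^2/\sqrt n\big)d .
\]
Choose $\theta$ and $n$ so that the bracket is at most $\eta/2$. The middle term is the trace of a fixed expression in $K_1,\dots,K_L$, built from finitely many linear combinations and continuous functions. This expression is a self-adjoint element of the universal unital $C^*$-algebra generated by $L$ positive contractions. Approximate it within $\eta/2$ in norm by a self-adjoint polynomial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:games}]
We start from the edge--vertex game of Appendix~\ref{app:lemmas}. All fibers of its maps $\pi_{uv}$ have size $2$. If both players apply a shared uniform permutation to the three colors, the winning probability is unchanged and Bob's answer becomes uniform. So value $1$ implies uniform solvability. Both properties pass to parallel repetitions. Part~(b) now follows from Lemmas~\ref{lem:col} and~\ref{lem:rep}.

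Part~(a) follows from Lemmas~\ref{lem:CM} and~\ref{lem:rep}, once we check that the gap in the synchronous value gives a constant gap in $\omega^*$. Suppose that a strategy with marginal $\rho$, edge measurements $P^u$ and vertex measurements $Q^v$ wins with probability $1-\eta$. In the Schmidt basis, either player can use either measurement, up to transposition. Outcome probabilities are then given by the positive semidefinite form $(A,B)\mapsto\Tr[A\rho^{1/2}B\rho^{1/2}]$. By Cauchy--Schwarz, two players who receive the same random vertex agree with probability at least $1-2\eta$. If they receive the same random edge, they agree on a random endpoint with probability at least $1-2\eta$, and so on both with probability at least $1-4\eta$. Lemma~\ref{lem:sync} shows that the synchronous value is $1-O(\eta^{1/4})$. For a non-halting machine, $\eta$ is therefore at least a universal constant.
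\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Write $\rho=\mathrm{diag}(r_i)$ with all $r_i>0$. For suitable POVMs $E_m=E_{m|x}$, the value is
\[
q=\E\sum_m\sum_{i,j}\sqrt{r_ir_j}\,(B_m)_{ij}(E_m)_{ji}.
\]
Cut the real line into intervals of length $\Delta$ with a uniformly random offset. Group the indices $i$ by the interval that contains $\ln r_i$. Two indices are separated with probability at most $|\ln(r_i/r_j)|/\Delta$, and $\sqrt{r_ir_j}\,|\ln(r_i/r_j)|\le r_i+r_j$. So the mean contribution of the separated pairs is at most
\[
\frac1\Delta\,\E\sum_{m,i,j}(r_i+r_j)\frac{|(B_m)_{ij}|^2+|(E_m)_{ij}|^2}2=\frac1\Delta\,\E\sum_m\Tr\big[\rho(B_m^2+E_m^2)\big]\le\frac{\lambda+1}\Delta .
\]
Here we used $\E\sum_mB_m=\lambda\dI$. The remaining sum is a convex combination of the values of the strategies obtained by compressing to a single group. Take the best offset and group. In that group, any two eigenvalues have ratio at most $\e^\Delta$.
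\end{proof}

\section{Lemmas}\label{app:lemmas}

We state the results that we use from the literature. Consider a graph with a rational probability distribution on its edges. In its \emph{edge--vertex game}, Bob receives a random edge $u$ and gives its endpoints distinct colors from $[3]$. Alice receives a uniform endpoint $v$ of $u$ and colors it. They win if they agree on $v$.

The \emph{synchronous value} of a game is the supremum of the winning probability over correlations of the form $\tr[P^u_aQ^v_b]$, with one finite-dimensional projective measurement for each question. It is at most the entangled value.

\begin{lemma}[{\cite[Theorem 4.14]{CM}}]\label{lem:CM}
There are a constant $s<1$ and a computable map from Turing machines to edge--vertex games with the following property. The synchronous value is $1$ if the machine halts, and at most $s$ otherwise.
\end{lemma}

\begin{lemma}[{\cite{Vidick,MdlS}; see \cite[Theorem 2.1]{CM}}]\label{lem:sync}
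Modify a game as follows. With probability $1/2$, play it with the two roles assigned at random. Otherwise, send one of its two questions, chosen at random, to both players and require equal answers. If the modified game has entangled value at least $1-\eta$, then the original game has synchronous value $1-O(\eta^{1/4})$.
\end{lemma}

\begin{lemma}[\cite{Petrank,FHKS}]\label{lem:col}
There is $s<1$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring is proper on at most a fraction $s$ of the edges.
\end{lemma}

\begin{lemma}[\cite{Raz,DSV}]\label{lem:rep}
For fixed alphabets, $s<1$ and $\delta>0$, there is $n$ such that the $n$-fold parallel repetition $\cG^n$ of every projection game satisfies the following. If $\omega(\cG)\le s$, then $\omega(\cG^n)\le\delta$. If $\omega^*(\cG)\le s$, then $\omega^*(\cG^n)\le\delta$.
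\end{lemma}

\begin{lemma}[Asymptotic freeness and additivity of the $R$-transform~\cite{VDN}]\label{lem:free}
Consider the sum of $M'$ independent Haar-random projections on $\mathbb C^n$ whose normalized rank tends to $p$. Its mean spectral distribution converges weakly to the $M'$-fold free convolution $\nu$ of the Bernoulli law of mean $p$. For $t>0$, the number $g=\int(s+t)^{-1}d\nu(s)$ satisfies
\[
g=\frac{1-p}\theta+\frac p{1+\theta},\qquad\text{where}\quad M'\theta=t+\frac{M'-1}g .
\]
\end{lemma}

\end{document}
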